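# LOCAL STRUCTURE OF FEASIBLE SETS: A LEAST-SQUARES PROOF OF ROBINSON'S SECOND-ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Robinson's second-order necessary condition for minimizing a $C^2$ function, subject to finitely many $C^2$ equations, over a convex set $C\subset\mathbb R^n$ that need not be closed. As in his theorem, the local minimizer $x_0$ is assumed regular, the critical direction is taken in $C-x_0$, and the multiplier may depend on the direction. The multiplier is obtained from the residuals of least-squares problems on a polytope. The proof uses compactness and elementary calculus, and needs no implicit-function, fixed-point, metric-regularity, separation or duality theorem. For $C^1$ data it gives the first-order condition, from which we deduce the tangent cone to the feasible set at a regular point. We also recover Robinson's theorems on feasible arcs, under his hypotheses, from the classical implicit-function theorem.

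## SIGNIFICANCE AND EXPLANATION

Second-order optimality conditions are usually proved in two stages. One first solves the nonlinear constraints to obtain feasible points near a parabola. One then uses convex duality to turn the resulting inequalities into a multiplier. Each stage rests on a substantial theorem.

Here one minimization replaces both stages. Near the parabola we try, in the least-squares sense, to satisfy the equations while bringing the objective slightly below its minimum. The attempt must fail, and the direction of the residual gives the multiplier.

## 1. Introduction: regularity and optimality.

Let $\Omega\subset\mathbb R^n$ be open, let $h:\Omega\to\mathbb R^m$ be $C^1$, and let $C\subset\mathbb R^n$ be any convex set. We write $F$ for the set of solutions of

$$h(x)=0,\qquad x\in C, \tag{1.1}$$

and we fix $x_0\in F$. For a set $S$ containing $x_0$, the tangent cone $T_S(x_0)$ consists of the limits of sequences $\alpha_k(x_k-x_0)$ with $\alpha_k>0$, $x_k\in S$ and $x_k\to x_0$. When $S$ is convex, this is the closure of the convex cone generated by $S-x_0$. The normal cone $N_C(x_0)$ is the set of $v$ with $\langle v,z\rangle\le0$ for all $z\in T_C(x_0)$.

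**DEFINITION** [13]: The point $x_0$ is *regular* for (1.1) if $h'(x_0)[T_C(x_0)]=\mathbb R^m$.

Robinson's study [13] of regular points culminates in a second-order necessary condition for minimization on $F$, his Theorem 3.3. This is Theorem 2.1(b) below, and it is our main concern. His proof, which he bases on unpublished work of Weinberger, has four steps. He restates regularity by means of a separation theorem, builds coordinates with the implicit-function theorem, constructs feasible arcs, and then separates again using the calculus of relative interiors.

The treatments in [7] and [5, Section 3.2] reach more general problems with closed constraint sets. They obtain feasible points from the stability theorem of [12] and multipliers from convex duality. Feasible points can also be obtained from Brouwer's theorem, as in the first-order argument of [9], but the multiplier then still requires a separation argument.

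For the *first-order* condition, penalty proofs that avoid these tools are well known: see McShane [10], Bertsekas and Ozdaglar [4], and Haeser and dos Santos [8]. The Hessian of a penalty function also gives second-order information, on subspaces [1]. However, Robinson's condition concerns a whole cone of directions, and no single multiplier need serve them all [2, Example 3.1]. We therefore build the direction into the set over which we minimize. After that, first derivatives of the penalty function suffice.

The closest antecedents of our argument are these penalty proofs and Mordukhovich's method of metric approximations [11]. From the latter we take the idea of minimizing the distance to a slightly unattainable target; Clarke [6] shifts the objective in the same way. Parabolic variations are classical [3], as is the reduction to finitely many variations by compactness. What we add is the use of this minimization on a set of size $t^2$ placed at $x_0+td$. We have not found that argument in the literature.

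In all proofs we translate so that $x_0=0$, and we write

$$D:=h'(0),\qquad R:=\bigcup_{\alpha>0}\alpha C,\qquad T:=T_C(0)=\operatorname{cl}R .$$

We need one observation about convex combinations, a form of which also appears in [13].

**PROPOSITION 1.1:** *Let $0$ and $d$ belong to $C$, and let $K$ be the convex hull of finitely many points of $R$. Then $td+t^2K\subset C$ for all small $t\ge0$.*

PROOF: The convex sets $\alpha C$ increase with $\alpha$, so one of them contains $K$. If $s\in K$ and $t+\alpha t^2\le1$, then $td+t^2s$ is a convex combination of the points $d$, $s/\alpha$ and $0$ of $C$. ∎

Section 2 proves the optimality conditions. Section 3 deduces the tangent cone formula from them and then treats feasible arcs.

## 2. Construction of a multiplier; optimality conditions.

The two parts of the next theorem are Theorems 3.2 and 3.3 of [13]. One construction proves both.

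**THEOREM 2.1:** *Let $f:\Omega\to\mathbb R$ and $h$ be $C^1$. Suppose that $x_0$ is regular for (1.1) and is a local minimizer of $f$ on $F$.*

*(a) There is $\lambda\in\mathbb R^m$ with*

$$f'(x_0)+h'(x_0)^*\lambda\in-N_C(x_0). \tag{2.1}$$

*(b) If $f$ and $h$ are $C^2$, then for each $d\in C-x_0$ with $f'(x_0)d=0$ and $h'(x_0)d=0$ there is $\lambda\in\mathbb R^m$ satisfying both (2.1) and*

$$f''(x_0)dd+\langle\lambda,h''(x_0)dd\rangle\ge0. \tag{2.2}$$

PROOF: Assume $f(0)=0$, and put $g:=(f,h)$ and $G:=g'(0)$. For (a) let $d:=0$ and $q:=0$; for (b) let $q:=\frac12g''(0)dd$. In both cases $t^{-2}g(td)\to q$ as $t\downarrow0$. We shall find a unit vector $y=(\nu,\mu)\in\mathbb R\times\mathbb R^m$ with $\nu\ge0$ such that

$$\langle y,\,q+Gs\rangle\ge0 \tag{2.3}$$

for all $s\in R$. Each $s$ imposes a closed condition on $y$, and $y$ ranges over a compact hemisphere. It therefore suffices to satisfy (2.3) for any given finite set of points $s\in R$. Let $K$ be their convex hull.

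For small $t>0$ define

$$g_t(s):=t^{-2}g(td+t^2s)+(t,0).$$

As $t\downarrow0$ we have $g_t(0)\to q$, and $g_t'(s)=g'(td+t^2s)\to G$ uniformly on bounded sets. Integrating from $0$ to $s$ shows that $g_t(s)\to q+Gs$ uniformly on $K$.

For $a=(a_0,a_1)\in\mathbb R\times\mathbb R^m$ write $a^+:=(\max\{a_0,0\},a_1)$; this is the gradient of $\frac12\|a^+\|^2$. When $t$ is small, $g_t(s)^+$ vanishes at no $s\in K$. Otherwise the point $x=td+t^2s$, which lies in $C$ by Proposition 1.1, would satisfy $h(x)=0$ and $f(x)\le-t^3$, contrary to local minimality.

Let $s_t$ minimize $\|g_t(s)^+\|^2$ on $K$, and let $y_t:=g_t(s_t)^+/\|g_t(s_t)^+\|$. Then

$$\langle y_t,\,g_t(s_t)\rangle>0,\qquad \langle y_t,\,g_t'(s_t)(s-s_t)\rangle\ge0\quad(s\in K). \tag{2.4}$$

The first inequality holds because $\langle a^+,a\rangle=\|a^+\|^2$. The second holds because the minimized function has a nonnegative derivative at $s_t$ along the segment to $s$. Choose a sequence $t\downarrow0$ along which $s_t\to\bar s$ and $y_t\to y$. Adding the two inequalities and passing to the limit gives

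$$0\le\langle y,\,q+G\bar s+G(s-\bar s)\rangle=\langle y,\,q+Gs\rangle\qquad(s\in K),$$

as required.

Now take $y$ satisfying (2.3) on all of $R$. Setting $s=0$ gives $\langle y,q\rangle\ge0$. Replacing $s$ by $\alpha s$ and letting $\alpha\to\infty$ gives $\langle y,Gs\rangle\ge0$ on $R$, and hence on $T$. If $\nu=0$, regularity supplies $s\in T$ with $Ds=-\mu$, and then $\langle y,Gs\rangle=-1$. Thus $\nu>0$. With $\lambda:=\mu/\nu$, the inequality $\langle y,Gs\rangle\ge0$ on $T$ is (2.1), and $\langle y,q\rangle\ge0$ is (2.2). ∎

The proof is short because $\bar s$ cancels when the inequalities (2.4) are added. We never have to locate the minimizers $s_t$, estimate their residuals, or correct them to feasible points. Since we minimize only over polytopes, it does not matter whether $C$ is closed or has interior points.

Regularity entered only in the last paragraph, so without it (2.3) still gives the conditions in Fritz John form. Second derivatives entered only through the existence of the limit $q$.

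## 3. The tangent cone to $F$; feasible arcs.

In [13] the first-order condition is derived from the tangent cone formula, which is Theorem 3.1 there. We go in the opposite direction, following the familiar principle of variational analysis that a failure of solvability should produce a multiplier.

**THEOREM 3.1:** *If $h$ is $C^1$ and $x_0$ is regular for (1.1), then*

$$T_F(x_0)=T_C(x_0)\cap\ker h'(x_0).$$

PROOF: Suppose $x_k\in F$, $x_k\to0$, $\alpha_k>0$ and $\alpha_kx_k\to v$. Then $v\in T$, and $0=\alpha_kh(x_k)\to Dv$. This proves one inclusion.

For the other, suppose that $v\in T\cap\ker D$ but $v\notin T_F(0)$. Then $v\ne0$, and there is an open ball $V$ about $v$ that contains no positive multiple of any point of $F$ sufficiently near $0$. Let $C'$ be the intersection of $C$ with the convex cone $\bigcup_{\alpha\ge0}\alpha V$. The origin is an isolated point of $C'\cap h^{-1}(0)$, so it is a local minimizer of $f(x):=-\langle v,x\rangle$ on that set.

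The cone generated by $C'$ contains $R\cap V$. As $V$ is open, $T_{C'}(0)$ therefore contains $T\cap V$. For each $z\in T$ and small $\delta>0$ we have $v+\delta z\in T\cap V$ and $D(v+\delta z)=\delta Dz$. Hence the cone $D[T_{C'}(0)]$ contains $D[T]=\mathbb R^m$, and the origin remains regular when $C$ is replaced by $C'$.

Apply Theorem 2.1(a) with $C'$, and test (2.1) against $v\in T_{C'}(0)$. This gives

$$0\le-\|v\|^2+\langle\lambda,Dv\rangle=-\|v\|^2,$$

a contradiction. ∎

No feasible arcs were needed above, but Theorems 2.2 and 2.3 of [13], which construct them, are of independent interest. The proof below is a condensed form of Robinson's, with a single right inverse of $D$ in place of his coordinate system. It uses two standard facts:

- A convex set in $\mathbb R^n$ and its closure have the same relative interior, denoted by ri [14, Th. 6.3].
- (Implicit-function theorem.) If $H$ is $C^r$ with $r\ge1$, $H(0,0)=0$ and $H_u(0,0)$ is invertible, then near $(0,0)$ the solutions of $H(t,u)=0$ form the graph of a $C^r$ function $u(t)$.

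By an arc in $F$ we mean a function $w$ with $w(t)\in F$ for all small $t\ge0$.

**THEOREM 3.2:** *Let $x_0$ be regular for (1.1).*

*(a) Let $h$ be $C^1$ and $d\in\operatorname{ri}T_C(x_0)$. There is a $C^1$ arc $w$ in $F$ with $w(0)=x_0$ and $\dot w(0)=d$ if and only if $h'(x_0)d=0$.*

*(b) Let $h$ be $C^2$, $d\in C-x_0$ and $s\in\operatorname{ri}T_C(x_0)$. There is a $C^2$ arc $w$ in $F$ with $w(0)=x_0$, $\dot w(0)=d$ and $\ddot w(0)=s$ if and only if*

$$h'(x_0)d=0\quad\text{and}\quad h''(x_0)dd+h'(x_0)s=0.$$

PROOF (necessity): Differentiate $h(w(t))=0$ at $t=0$, once for (a) and twice for (b).

(sufficiency): Let $M$ be the linear span of $C$. Since $T\subset M$, regularity gives a linear map $E:\mathbb R^m\to M$ with $DE=I$. Put $p(t):=td$ in (a) and $p(t):=td+\frac12t^2s$ in (b). The implicit-function theorem gives $u(t)$, as smooth as $h$, such that $u(0)=0$ and $w(t):=p(t)+Eu(t)$ satisfies $h(w(t))=0$. Differentiating this identity gives $\dot u(0)=-Dd=0$ and, in (b), $\ddot u(0)=-h''(0)dd-Ds=0$. So $w$ has the required derivatives.

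It remains to show that $w(t)\in C$. For $t>0$ write $w(t)=tz(t)$ in (a) and $w(t)=td+t^2z(t)$ in (b). Then $z(t)$ lies in $M$ and tends to $d$ or to $s/2$, respectively. This limit belongs to $\operatorname{ri}T=\operatorname{ri}R$, so a small cube $K$ in $M$ centered there lies in $R$. For small $t$ we have $z(t)\in K$, and Proposition 1.1 gives $w(t)\in C$. In case (a), that proposition is applied with $0$ in place of $d$ and $\sqrt t$ in place of $t$. ∎

The remaining theorem of [13], its Theorem 2.1, comes from the same equation with a vector parameter. Let $E$ be any right inverse of $D$, such as Robinson's $D^-$, and put $P_0:=I-ED$. The condition $P_0(x-y)=0$ says that $x=y+Eu$, where necessarily $u=D(x-y)$. Solving $h(y+Eu)=0$ for $u$ thus gives a locally unique map $x(y)$, as smooth as $h$, with $x(0)=0$, $h(x(y))=0$ and $P_0(x(y)-y)=0$. Differentiation gives $x'(0)=P_0$ and, when $h$ is $C^2$, $x''(0)ab=-Eh''(0)(P_0a)(P_0b)$.
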